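# Covert Iterative Teaching: Label Synthesis Keyed to the Learner's Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A label synthesis teacher steers an SGD learner by choosing the labels of random inputs. We ask whether this must leave a statistical trace in the training data. For two families of neural learners it need not, provided the teacher knows the learner's random initial weights and the observer does not.

Our main result concerns two-layer networks with steep hard-tanh units, fixed output weights, the hinge loss and Gaussian inputs in high dimension $d$. Take any labeling law whose noise is bounded below, and any target directions for the hidden units. We construct an online teacher whose training stream is distributed *exactly* as an i.i.d. sample from that law, and which with high probability brings every unit within $\epsilon$ of its target direction. The steepness required does not depend on $d$. The number of steps is linear in $d$, which is optimal even for unrestricted labels. This teacher computes posterior probabilities and is not known to be efficient. If the steepness is $d$ times larger, a linear-time teacher achieves the same up to total variation distance $\epsilon$.

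We also treat three-layer ReLU networks with polynomial widths, small output initialization and all layers trained. On well-separated inputs, an efficient teacher turns the true labels into independent fair coins, and SGD on these coins still attains the classification guarantee of a kernel method.

## 1 Introduction

Machine teaching [1] asks for training data that lead a given learner to a given model. In iterative machine teaching [2], the learner runs gradient descent and the teacher supplies its examples one at a time. Liu et al. [3] introduced label synthesis teaching (LAST), in which the inputs are random and the teacher controls only the labels. Their thesis is that ground truth is often not the best supervision. They prove exponential teachability for convex learners, and test the idea on neural learners under one-hot, simplex and magnitude constraints on the labels.

Those constraints lead to a basic question: **how different from honest data must teaching data be?** The question matters to a helpful teacher, and equally to anyone who inspects a training set for poisoning. Sen et al. [4] posed a version of it as training set camouflage, and found empirically that teaching sets can pass one particular two-sample test.

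We impose the strongest constraint of this kind. A teacher is *covert* if its entire training stream has the law of an i.i.d. sample from a prescribed distribution. No test on the stream can then detect the teacher, whatever its running time. This seems to leave the teacher nothing to do, since the data and the initialization both have their usual laws. But the trained model depends on their *joint* law, and a teacher who sees the initialization can change that. The initial weights act as a secret key. The difficulty is that the receiver runs plain SGD and has agreed to no code.

Our results are as follows.

- **Any target, under any noisy labeling law (Theorem 1).** For a two-layer network with $m$ sufficiently steep hard-tanh units and Gaussian inputs, a covert teacher can prescribe the direction of every hidden unit. The target may contradict the data. For fixed width, noise level and accuracy, a steepness independent of $d$ and $O(d)$ steps suffice.
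- **An efficient teacher (Theorem 2).** With steepness proportional to $d$, a rule that costs $O(md)$ per step is covert up to a small total variation distance. It does not need to know the labeling law.
- **Teaching with coin flips (Theorem 3).** For a suitably sized three-layer ReLU network and well-separated inputs, the teacher can encrypt the supervision with a one-time pad read from the initial weights. The ReLU gates decrypt it during backpropagation.
- **Limits (Proposition 1).** Every teacher of the two-layer learner needs $\Omega(d)$ steps. Covert teaching can require $\Omega(md\log(1/\epsilon))$ nats of information about the initialization. Contractive learners, including ridge-regularized convex ones, are essentially immune.

In the setting of Theorem 1, the iterative teaching dimension is therefore of order $d$ both with and without the covertness constraint.

## 2 Related Work

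**Machine teaching and poisoning.** The guarantees in [2, 3] put no constraint on the law of the teaching data. Model-targeted poisoning has convergence guarantees for convex losses [5], and label-only poisoning of neural networks works empirically [6]. Neither comes with an undetectability guarantee. Training set camouflage [4] is the closest problem to ours. It is treated by heuristic optimization against a given detector, and it does not use the learner's randomness. The undetectable backdoors of [7, 8] are planted by a malicious *trainer*, and what is undetectable is the model. Here the initialization and the training are honest, and what is undetectable is the data.

**Subliminal learning.** Cloud et al. [9] found that traits pass from one model to another through apparently unrelated data when the two share an initialization. They also proved a one-step version of this effect. The idea that the initialization opens a hidden channel is theirs. Later work studies mechanisms [10, 11], transfers capabilities and backdoors [12], and shows empirically that poison can survive data-level defences [13]. To our knowledge, none of these works proves that a stream with exactly the honest law can teach a prescribed model.

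**Steganography and feedback coding.** Our definition is Cachin's perfect steganographic security [14], and Theorem 3 uses the one-time pad [15]. Perfectly secure schemes are couplings, and they can be built step by step from the observer's posterior [16], much as in posterior matching [17]. We borrow this construction. In those works the decoder is designed together with the encoder. We have to show that the key lasts while a fixed decoder, SGD, drives it toward a publicly known target.

**Active learning.** The convergence part of Theorem 1 follows the epoch analysis of margin-based active perceptrons [18, 19]. These learn a halfspace from about $d\log(1/\epsilon)$ labels near the current boundary, and that economy is what makes the key suffice. Theorem 3 uses the arc-cosine kernel [20] and standard Gaussian conditioning.

## 3 Covert Label Synthesis Teaching

**Teaching protocol.** The learner draws random initial weights $W^0$, which the teacher sees. At step $t$ a fresh example $(x_t,\tilde y_t)$ arrives, independent of everything before it. The teacher replaces $\tilde y_t$ by a hard label $y_t\in\{\pm1\}$, and the learner takes one SGD step on $(x_t,y_t)$. The teacher may randomize. It cannot see future inputs, and it cannot select, alter or reorder inputs.

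**Teaching objective.** Fix a *cover law* $p(y\mid x)$. The teacher is **covert** if the stream $S=(x_t,y_t)_{t\le T}$ is distributed as $T$ independent examples labeled according to $p$. It is **$\epsilon$-covert** if the two laws are within total variation distance $\epsilon$. The law of $S$ averages over $W^0$, so the observer may know the target and the teaching policy, but not $W^0$. Subject to this constraint, the teacher wants the learner to reach a target.

Throughout, $c$ and $C$ denote positive absolute constants, which we do not optimize.

### 3.1 The Learner

Inputs are $x\sim N(0,I_d)$. The learner is the committee machine
$$
f_W(x)=\frac1m\sum_{j=1}^m \operatorname{clip}\big(G\langle w_j,x\rangle\big),\qquad \operatorname{clip}(z)=\max\{-1,\min\{1,z\}\},
$$
with steepness $G$ and independent initial weights $w_j^0\sim N(0,I_d/d)$. It runs SGD on the hinge loss $(1-yf_W(x))_+$ with learning rate $\eta_t$.

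Call unit $j$ *awake* at $x$ if $|\langle w_j,x\rangle|<1/G$. If some unit is awake, then $|f_W(x)|<1$ and the hinge is active. So, with $h_t=\eta_tG/m$, the update is
$$
w_j^{t}=w_j^{t-1}+h_t\,y_t\,x_t\,\mathbf 1\{|\langle w_j^{t-1},x_t\rangle|<1/G\}.\tag{1}
$$
A step at which a unit is awake is a *move* of that unit.

For an accuracy $\epsilon$, set
$$
A=128,\qquad n=100A^2d,\qquad K=\lceil\log_2(3/\epsilon^2)\rceil,\qquad \psi_k=1.2\cdot2^{-k}.
$$
The learner uses a step-decay schedule with epochs $k=0,\dots,K-1$. Epoch $k$ has $nG$ steps with $h_t=A\sqrt{\psi_k}/n$, so $T=nKG$. The schedule depends on neither the target nor the cover law.

### 3.2 Teaching Policy

The true labels follow the cover law $p$, and we assume $p(y\mid x)\ge\rho$ for all $x$ and $y$. The target consists of unit vectors $u_1,\dots,u_m$. It computes $f^*(x)=\frac1m\sum_j\operatorname{sign}\langle u_j,x\rangle$.

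When unit $j$ is awake, the teacher would like to give the label $\operatorname{sign}\langle u_j,x_t\rangle$. If the observer thinks it unlikely that the unit is awake, this choice biases the label only slightly from the observer's point of view. The teacher cancels that bias through its behavior on the initializations for which the unit is asleep.

To keep the units from interfering with each other, each one emits its own symbol $s_{j,t}\in\{-1,0,1\}$, where $0$ means abstention. Put
$$
b=(40A)^{-2},\qquad q=\frac b{4m},\qquad \kappa=q\rho,\qquad \nu_x(0)=1-q,\quad \nu_x(\pm1)=q\,p(\pm1\mid x).
$$
Every symbol has $\nu_x$-probability at least $\kappa$. The *transcript* $H_t$ lists the inputs, symbols and given labels $y_r$ up to time $t$.

A trajectory of one unit is *regular up to time $t$* if

- $0.9\le\|w^0\|^2\le1.1$;
- it has made at most $2nK$ moves;
- $\sum_{r\le t}\|w^r-w^{r-1}\|^2\le 1/10$.

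Unit $j$ is *live* at step $t$ if it is regular up to time $t-1$ and $\sum_{r<t}\pi_{j,r}\le2nK$, with $\pi_{j,r}$ as defined below.

> **Algorithm 1: Covert LAST.** At step $t$, do the following for each unit $j$, with independent randomness.
>
> 1. Set the request $R_{j,t}=\operatorname{sign}\langle u_j,x_t\rangle$ if the unit is live and awake, and $R_{j,t}=0$ otherwise.
> 2. For $s=\pm1$, compute $\pi_{j,t}(s)=\Pr(R_{j,t}=s\mid H_{t-1},x_t)$. Put $\pi_{j,t}(0)=0$ and $\pi_{j,t}=\pi_{j,t}(1)+\pi_{j,t}(-1)$.
> 3. If $\pi_{j,t}>\kappa$, call the unit *exposed* and draw $s_{j,t}\sim\nu_{x_t}$.
> 4. If the unit is not exposed and $R_{j,t}\neq0$, set $s_{j,t}=R_{j,t}$.
> 5. If the unit is not exposed and $R_{j,t}=0$, draw $s_{j,t}=s$ with probability $\big(\nu_{x_t}(s)-\pi_{j,t}(s)\big)/(1-\pi_{j,t})$.
>
> Let $y_t$ be the first nonzero symbol among $s_{1,t},\dots,s_{m,t}$, or $\tilde y_t$ if there is none.

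The posterior in step 2 is determined by the policy at earlier steps, so the definition is not circular.

Dropping the posterior gives a **simple teacher**. Each awake unit proposes $\operatorname{sign}\langle u_j,x_t\rangle$, and each other unit proposes $\tilde y_t$ with probability $q$. The label is the first proposal, or $\tilde y_t$ if there is none. This takes $O(md)$ operations per step and does not use $p$.

### 3.3 Theoretical Guarantees

**Theorem 1 (Covert teachability).** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/4$, $0<\rho\le1/2$ and $d\ge C\log(m/(\rho\epsilon))$. Let $G$ be an integer with*
$$
G\ge G_0:=(m/\rho)^{C\log(1/\epsilon)}.
$$
*Consider the learner of Section 3.1, which takes $T=O(Gd\log(1/\epsilon))$ steps. For every cover law with $p(y\mid x)\ge\rho$ and all unit vectors $u_1,\dots,u_m$, Algorithm 1 has two properties.*

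1. *It is covert: the stream is exactly an i.i.d. sample labeled by $p$.*
2. *With probability at least $1-\epsilon$, every unit satisfies $\big\|w_j^T/\|w_j^T\|-u_j\big\|\le\epsilon$, and $f_{W^T}=f^*$ outside a set of Gaussian measure at most $m\epsilon$.*

For example, let $m$ be odd and let the honest labels be a majority of $m$ homogeneous halfspaces, with one percent of them flipped at random. The teacher can hand over a stream with exactly this law, and the learner ends up close to the *opposite* classifier. If the honest labels are fair coins, the same theorem teaches any such majority from pure noise.

**Theorem 2 (Efficient covert teachability).** *Under the assumptions of Theorem 1, suppose also that $G\ge dG_0$. Then the simple teacher is $\epsilon$-covert and has property 2 of Theorem 1.*

**Remark 1 (Why the key lasts).** The observer knows the target, and so eventually knows each direction to within $\epsilon$. To predict when a unit is awake, it needs the much finer accuracy $1/G$. Two things could supply that accuracy: the labels leak information, and SGD may merge different initializations. Only $O(d\log(1/\epsilon))$ moves are needed per unit, whatever the value of $G$. We show that both effects together concentrate the observer's posterior by a factor $e^{O(d)}$, with a constant that does not depend on $G$. The volume of the region the observer would have to locate shrinks like $G^{-\Omega(d)}$. So a large $G$, independent of $d$, is enough.

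## 4 Black-box Covert Teaching with ReLU Networks

Theorem 1 relies on units that are usually saturated. ReLU units are active half the time, and they allow a different scheme. The teacher here is black-box in the sense of [3]: it has no target parameters. It sees the true labels and the initial weights, and never observes the learner again. The cover law is the fair coin.

**Learner.** Inputs lie on the unit sphere of $\mathbb R^d$, and
$$
f(x)=a^\top\operatorname{ReLU}\big(W\operatorname{ReLU}(Vx)\big),\qquad V\in\mathbb R^{M\times d},\quad W\in\mathbb R^{m\times M}.
$$
The initial entries are independent: $N(0,2)$ in $V$, $N(0,1/M)$ in $W$, and uniform on $\{\pm\alpha\}$ in $a$. All three layers are trained by SGD on the logistic loss, with one constant learning rate $\eta$.

Let $\phi(x)=\operatorname{ReLU}(V^0x)/\sqrt M$. Let $k(x,x')=\mathbb E\langle\phi(x),\phi(x')\rangle$ be the arc-cosine kernel, and let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space.

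**Teaching policy.** The teacher privately runs kernel SGD on the true labels and encodes each update coefficient in a random sign $\beta_t$. It orthonormalizes $\phi(x_1),\phi(x_2),\dots$ into $e_1,e_2,\dots$, picks a uniformly random row $I_t$ of $W^0$, and gives the label
$$
y_t=\beta_t\cdot\operatorname{sign}\langle W^0_{I_t},e_t\rangle.\tag{2}
$$
The second factor is a fresh fair coin, so it hides $\beta_t$ completely. It is also correlated with the ReLU gate of unit $I_t$. Backpropagation multiplies $y_t$ by this gate, which recovers a positive multiple of $\beta_t$ on average. Appendix C gives the details.

**Theorem 3 (Teaching with fair coins).** *Let $0<\epsilon,\Delta\le1/2$ and $R\ge1$. There are $m,M,T,\alpha,\eta$, depending only on $(\epsilon,\Delta,R)$, with $m,M,T,1/\alpha,1/\eta\le\operatorname{poly}(R/(\epsilon\Delta))$, and a teacher using $\operatorname{poly}(T,d)$ arithmetic operations, such that the following hold for every distribution of $(x,\tilde y)$.*

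1. *The labels $y_1,\dots,y_T$ are independent fair coins, jointly independent of all inputs and true labels.*
2. *If two independent inputs satisfy $\Pr(|\langle x,x'\rangle|>1-\Delta)\le T^{-3}$, then the trained network $f^T$ satisfies*
$$
\Pr\big(\tilde yf^T(x)\le0\big)\le\inf_{\|g\|_k\le R}\mathbb E\log_2\big(1+e^{-\tilde yg(x)}\big)+\epsilon .
$$
*The probability is over the training run and a fresh example.*

The separation condition holds with $\Delta=1/2$ for the uniform distribution on the sphere or on the normalized cube, once $d\ge C\log(R/\epsilon)$. If the task has kernel margin $\gamma$, then $R=\log(2/\epsilon)/\gamma$ gives error at most $2\epsilon$.

## 5 Insights and Limits of Covert Teaching

**Proposition 1 (Lower bounds).** *In (a) and (b), take the learner (1) with any steepness and any schedule. Let $\epsilon\le1/4$, and suppose a teacher brings every direction within $\epsilon$ of its target with probability at least $1/2$.*

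*(a) Whether or not the teacher is covert, $T\ge 3d/8-1$.*

*(b) If the teacher is covert for fair coins, $m\le d/2$ and the targets are orthonormal, then*
$$
I(W^0;S)\ge\frac{md}4\log\frac1{2\epsilon}-\log2 .
$$

*(c) Take instead any learner whose update at step $t$ is $(1-\lambda_t)$-Lipschitz in the weights for every example. Under any covert teacher, the law of its final weights is within Wasserstein-1 distance $2\,\mathbb E\|W^0\|\prod_t(1-\lambda_t)$ of their law under honest training on the cover law.*

**Teaching as communication.** Liu et al. [3] suggest viewing iterative teaching as communication over a constrained channel. In covert teaching the stream alone says nothing about the target. The whole message lies in the dependence between the stream and the initialization. Algorithm 1 has $I(W^0;S)=O(md\log(1/\epsilon)\log(m/\rho))$, as shown in Appendix D, so (b) is tight up to a logarithmic factor in $m$.

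**Consequences for defence.** Testing the data cannot reveal a covert teacher. Drawing a fresh initialization after the data are fixed does defeat it, because this restores the honest joint law. Part (c) shows that sufficiently long training protects ridge-regularized smooth convex learners with small steps. We claim nothing against an observer who sees $W^0$ or evaluates the trained model, or for a learner that reshuffles the stream. Part (b) also shows that exact covertness can be impossible when the initialization comes from a short seed.

**Open problems.** Theorem 1 needs Gaussian inputs, fixed output weights and a large steepness, and we do not know the least steepness that suffices. We do not know whether its exact teacher can be made efficient. Theorem 3 covers only the fair-coin cover law, and its polynomials have high degree. Covert teaching of deep ReLU networks under general cover laws remains open.

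## 6 Concluding Remarks

Label synthesis started from the observation that labels other than the ground truth can teach better. For the steep two-layer learners studied here, the teacher can prescribe every hidden direction without changing the distribution of the data at all, using a number of steps of optimal order in the dimension. For the ReLU learners, even fair coins can carry a classification task. What a training set teaches depends on its relation to the particular learner, and in general this cannot be read from the training set alone.

---

# Appendix

## A Proof of Theorem 1

We use the Chernoff bounds for adapted variables in $[0,1]$. If the conditional means always sum to at most $\mu$, the sum exceeds $2\mu$ with probability at most $e^{-\mu/3}$. If they always sum to at least $\mu$, the sum is below $\mu/2$ with probability at most $e^{-\mu/8}$.

Since $m/\rho\ge2$, a large $C$ gives $G\ge\max\{100AK,\,300A/\epsilon\}$. A move changes $\|w\|^2$ by its own squared length, plus a term of size at most $2h_t/G$. Over $2nK$ moves, the latter terms total at most $0.05$. So on a regular trajectory
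$$
0.9\le\|w\|\le1.2,\qquad\text{and hence}\qquad \frac1{2G}\le\Pr_x(w\text{ is awake at }x)\le\frac1G.\tag{3}
$$

### A.1 Exact covertness

**Lemma 1.** *Under Algorithm 1 the following hold.*

*(i) Given $H_t$, the vectors $w_1^0,\dots,w_m^0$ are independent.*

*(ii) Given $(H_{t-1},x_t)$, the symbols at step $t$ are independent with law $\nu_{x_t}$. This stays true for the units other than $j$ if we also condition on $w_j^0$.*

*(iii) The teacher is covert.*

*(iv) Let $L_{j,t}$ be the density of the posterior of $w_j^0$ given $H_t$, relative to its prior. At every initial value for which unit $j$ is live at step $t$, we have $L_{j,t-1}\le(e^2/\kappa)^{2nK}$.*

*Proof.* By (1), the trajectory and the request of unit $j$ are functions of $w_j^0$, the transcript and the current input. So the likelihood of $H_t$ is a product of one factor for each $w_j^0$ and a factor free of $W^0$. The prior is a product too, which proves (i).

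An exposed unit draws its symbol from $\nu_{x_t}$. For any other unit, step 5 defines a probability distribution, because $\pi_{j,t}(s)\le\kappa\le\nu_{x_t}(s)$. Moreover,
$$
\Pr(s_{j,t}=s\mid H_{t-1},x_t)=\pi_{j,t}(s)+(1-\pi_{j,t})\frac{\nu_{x_t}(s)-\pi_{j,t}(s)}{1-\pi_{j,t}}=\nu_{x_t}(s).
$$
Together with (i), this proves (ii).

Under $\nu_{x_t}$, a symbol conditioned to be nonzero has law $p(\cdot\mid x_t)$, and so does $\tilde y_t$. Hence $y_t$ has law $p(\cdot\mid x_t)$ given $(H_{t-1},x_t)$. Since $x_t$ is independent of $H_{t-1}$, (iii) follows.

By Bayes' rule,
$$
L_{j,t}(w)=\prod_{r\le t}\frac{\Pr(s_{j,r}\mid w_j^0=w,\,H_{r-1},x_r)}{\nu_{x_r}(s_{j,r})}.\tag{4}
$$
A factor equals $1$ when the unit is exposed. Otherwise it is at most $1/\kappa$ when the request is nonzero, and at most $1/(1-\pi_{j,r})\le e^{2\pi_{j,r}}$ when the request is zero. A live unit has made at most $2nK$ nonzero requests and has $\sum_{r<t}\pi_{j,r}\le2nK$. This proves (iv). ∎

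### A.2 SGD rarely aligns independent initializations

**Lemma 2.** *Run two units with independent $N(0,I_d/d)$ initializations through (1), on one i.i.d. stream that is independent of both. For $t\le T$ and $\delta>0$,*
$$
\Pr\Big(\text{both are regular up to time }t\text{ and }\operatorname{dist}(w'^{\,t},\mathbb Rw^t)\le\delta\Big)\le C^d\,e^{32nK}\,\delta^{d-1}.
$$

*Proof.* Let $\mu_t$ be the law of $(w^t,w'^{\,t})$, restricted to the event that both trajectories are regular up to time $t$. We claim that $\mu_t$ has Lebesgue density at most
$$
D_t=(d/2\pi)^d(1+32/G)^t .
$$
This is clear for $t=0$.

For the inductive step, condition on $(x_t,y_t)=(x,y)$ and write $h=h_t$. Each unit either stays where it is or is translated by $hyx$. A regular unit can arrive at $v$ by a translation only if
$$
J(v):=\mathbf 1\big\{h^2\|x\|^2\le\tfrac1{10},\ \ |\langle v-hyx,\,x\rangle|<1/G\big\}=1 .
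$$
Translations preserve Lebesgue measure. So the conditional density at $(v,v')$ is at most
$$
D_{t-1}(1+J(v))(1+J(v'))\le D_{t-1}\big(1+2J(v)+2J(v')\big).
$$

By (3) we need only consider $\|v\|\ge0.9$. Fix a sign $y$, write $x=\zeta v/\|v\|+x_\perp$ with $x_\perp\perp v$, and condition on $x_\perp$. Then
$$
\langle v-hyx,x\rangle=\|v\|\zeta-hy\zeta^2-hy\|x_\perp\|^2 .
$$
On the interval $h|\zeta|\le10^{-1/2}$, this function of $\zeta$ has derivative at least $1/4$. So $J(v)=1$ confines $\zeta$ to an interval of length at most $8/G$, which has Gaussian measure at most $4/G$. A union bound over the two signs gives $\mathbb EJ(v)\le8/G$. This proves the claim.

Let $\Omega_l\le(2\pi e/l)^{l/2}$ be the volume of the unit ball in $\mathbb R^l$. The set of pairs with $\|v\|,\|v'\|\le1.2$ and $\operatorname{dist}(v',\mathbb Rv)\le\delta$ has volume at most $1.2^d\Omega_d\cdot2.4\,\Omega_{d-1}\delta^{d-1}$. Multiply this by $D_t$ and use $T/G=nK$. ∎

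### A.3 The observer cannot predict the moves

**Lemma 3.** *There is an absolute constant $C_1$ such that, with $\delta=\kappa^{C_1K}$, for all $j$ and $t$,*
$$
\mathbb E\,\pi_{j,t}^2\le\frac\chi G,\qquad\text{where }\ \chi:=\frac1{\delta G}+2^{-d}.
$$

*Proof.* Given $(H_{t-1},x_t)$, the number $\pi_{j,t}^2$ is the probability that two independent draws from the posterior of $w_j^0$ are both live and both awake at $x_t$. Let $w,w'$ be their weights at time $t-1$. The input $x_t$ is independent of this pair.

Suppose both are live and $\operatorname{dist}(w',\mathbb Rw)>\delta$. Then the Gaussian vector $(\langle w,x_t\rangle,\langle w',x_t\rangle)$ has density at most $1/(1.8\pi\delta)$. So both are awake with probability at most $1/(\delta G^2)$. For the remaining live pairs, this probability is at most $1/G$ by (3).

It remains to bound the probability that both draws are live and $\operatorname{dist}(w',\mathbb Rw)\le\delta$. Write it as an expectation over two draws from the *prior*, independent of $H_{t-1}$, weighted by the product of their two values of $L_{j,t-1}$. By Lemma 1(iii), the stream in $H_{t-1}$ is i.i.d., so Lemma 2 applies. With Lemma 1(iv), the probability is at most
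$$
(e^2/\kappa)^{4nK}\,C^d\,e^{32nK}\,\delta^{d-1}.
$$
Since $n=100A^2d$ and $\kappa\le1/2$, this is at most $2^{-d}$ when $C_1$ is large. ∎

### A.4 Convergence

Fix a unit and drop the index $j$. Let $\theta$ be the angle between $w$ and $u$, and write $u=\cos\theta\,w/\|w\|+\sin\theta\,e$ with a unit vector $e\perp w$. At step $t$, put $\gamma_t=\langle e,x_t\rangle$, using the weights before the step.

Given $(H_{t-1},w^0)$, the component of $x_t$ orthogonal to $w$ is standard Gaussian and independent of whether the unit is awake. Call a move *served* if $y_t=\operatorname{sign}\langle u,x_t\rangle$.

**Good events.** Consider the following events. In (E1)–(E4), only moves made while the unit is live are counted.

- (E0) $0.9\le\|w^0\|^2\le1.1$, $\ \langle w^0,u\rangle\ge-0.1$, and $\sum_{t\le T}\pi_t\le2nK$.
- (E1) Each epoch has at most $2n$ moves.
- (E2) Each epoch in which the unit stays live has at least $n/8$ moves with $|\gamma_t|\ge1/2$.
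- (E3) Over the first $2n$ moves of each epoch (or all of them, if there are fewer), $\sum\gamma_t^2\le4n$ and $\sum\|x_t\|^2\le4nd$.
- (E4) Each epoch has at most $bn$ unserved moves.

By (3), $\mathbb E[\pi_t\mid H_{t-1}]\le1/G$. A live unit moves with conditional probability at most $1/G$, and moves with $|\gamma_t|\ge1/2$ with conditional probability at least $1/(4G)$. At successive moves, the $\gamma_t$ are independent standard Gaussians, and $\|x_t\|^2$ is at most $1$ plus a fresh $\chi^2_{d-1}$ variable. Chernoff, Gaussian and chi-square tail bounds therefore show that (E0)–(E3) hold except with probability $CKe^{-cd}$.

A live move can be unserved for only two reasons.

1. Another unit emits a nonzero symbol. By Lemma 1(ii), such a move has conditional probability at most $mq/G=b/(4G)$ at each step. So an epoch has more than $bn/2$ of them with probability at most $e^{-bn/12}$.
2. The unit is exposed. By Lemma 3, the expected number of such moves in an epoch is
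$$
\sum_t\mathbb E\big[\pi_t\mathbf 1\{\pi_t>\kappa\}\big]\le\frac1\kappa\sum_t\mathbb E\pi_t^2\le\frac{n\chi}\kappa .
$$
So there are more than $bn/2$ of them with probability at most $2\chi/(b\kappa)$.

All five events thus hold for all units, except with probability
$$
CmK\big(e^{-cd}+\chi/\kappa\big)\le\epsilon/4 .\tag{5}
$$
The inequality follows from the assumptions on $d$ and $G$, because $1/\kappa\le(m/\rho)^{O(1)}$ and $1/\delta\le(m/\rho)^{O(\log(1/\epsilon))}$. The rest of the argument is deterministic.

**The unit stays live.** By (E1) and (E3), the squared lengths of the live moves in epoch $k$ sum to at most
$$
\frac{A^2\psi_k}{n^2}\cdot4nd=\frac{\psi_k}{25}.
$$
Also $\sum_k\psi_k/25<1/10$. With (E0) and (E1), induction on $t$ shows that the unit is live at every step and regular up to time $T$.

**Each epoch halves a potential.** Let
$$
\Psi=\|w\|-\langle w,u\rangle=\|w\|(1-\cos\theta).
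$$
By (E0), $\Psi\le\psi_0$ at the start. We show that if $\Psi\le\psi:=\psi_k$ at the start of epoch $k$, then $\Psi\le\psi/2$ at its end.

Whenever $\Psi\le1.2\psi\le1.44$, (3) gives $1+\cos\theta\ge0.4$. Since $\sin^2\theta=(1+\cos\theta)\Psi/\|w\|$, we then have
$$
\Psi/3\le\sin^2\theta\le4\psi.\tag{6}
$$

Write $h=A\sqrt\psi/n$. A move increases $\|w\|$ by at most $2h/G+h^2\|x_t\|^2$, and at a move $|\langle u,x_t\rangle-\gamma_t\sin\theta|\le2/G$. So a move changes $\Psi$ by at most
$$
\mp\,h|\gamma_t|\sin\theta+\frac{4h}G+h^2\|x_t\|^2,\tag{7}
$$
with the minus sign if it is served and the plus sign otherwise.

Over the epoch, the last two terms of (7) total at most $8A\sqrt\psi/G+\psi/25\le\psi/10$. As long as (6) holds, Cauchy–Schwarz with (E3) and (E4) bounds the total of the first term over unserved moves by
$$
2h\sqrt\psi\,\sqrt{bn\cdot4n}=4A\sqrt b\,\psi=\psi/10 .
$$
By induction over the moves, $\Psi\le1.2\psi$ throughout the epoch, and the positive terms in (7) total at most $\psi/5$.

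Suppose that $\Psi>\psi/4$ throughout the epoch, including at its end. Then $\sin\theta\ge\sqrt\psi/4$ by (6). By (E2) and (E4), at least $n/16$ served moves have $|\gamma_t|\ge1/2$. Their negative terms in (7) have total size at least
$$
\frac n{16}\cdot\frac{h\sqrt\psi}8=\psi .
$$
The epoch would then end with $\Psi\le\psi/5$, a contradiction. So $\Psi\le\psi/4$ at some time, and the epoch ends with $\Psi\le\psi/4+\psi/5\le\psi/2$.

**Conclusion.** After $K$ epochs,
$$
\big\|w/\|w\|-u\big\|^2=2\Psi/\|w\|\le3\cdot2^{-K}\le\epsilon^2 .
$$
Finally, $\operatorname{clip}(G\langle w,x\rangle)$ differs from $\operatorname{sign}\langle u,x\rangle$ on a set of measure at most $\theta/\pi+1/G\le\epsilon/2+1/G\le\epsilon$. A union bound over the units completes the proof. ∎

## B Proof of Theorem 2

The simple teacher gives the same law of $(W^0,S)$ as the following rule for symbols: $s_{j,t}=\operatorname{sign}\langle u_j,x_t\rangle$ if unit $j$ is awake, and $s_{j,t}\sim\nu_{x_t}$ otherwise.

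We compare three laws of $(W^0,H_T)$.

- $Q$ is the law under Algorithm 1.
- $Q'$ is the law under a hybrid rule. It uses the same functions $R_{j,t}$ and $\pi_{j,t}$ as Algorithm 1, but draws from $\nu_{x_t}$ in step 5.
- $Q''$ is the law under the simple rule above.

Put $\Sigma=\sum_{j,t}\mathbb E_Q\pi_{j,t}^2$. By Lemma 3, $\Sigma\le mnK\chi$.

Dropping indices, the chi-square divergence of the distribution in step 5 from $\nu$ is
$$
\frac1{(1-\pi)^2}\Big(\sum_s\frac{\pi(s)^2}{\nu(s)}-\pi^2\Big)\le\frac{4\pi^2}\kappa .
$$
This bounds the corresponding Kullback–Leibler divergence. The chain rule gives $\mathrm{KL}(Q\|Q')\le4\Sigma/\kappa$, and Pinsker's inequality gives $\mathrm{TV}(Q,Q')\le\sqrt{2\Sigma/\kappa}$.

Let $\mathcal B$ be the event that some unit is exposed or not live at some step. The hybrid and simple rules agree until $\mathcal B$ occurs, so
$$
\mathrm{TV}(Q',Q'')\le Q'(\mathcal B)\le Q(\mathcal B)+\mathrm{TV}(Q,Q').
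$$
By (5) and Markov's inequality, $Q(\mathcal B)\le\epsilon/4+\Sigma/\kappa^2$. Hence
$$
\mathrm{TV}(Q,Q'')\le\frac\epsilon4+\frac\Sigma{\kappa^2}+2\sqrt{\frac{2\Sigma}\kappa}.
$$

When $G\ge dG_0$, we have $\Sigma\le100A^2mK\big(1/(\delta G_0)+d\,2^{-d}\big)$. So $\mathrm{TV}(Q,Q'')\le\epsilon/2$ if the constant in Theorem 1 is large enough. Under $Q$ the stream has exactly the cover law, and teaching fails with probability at most $\epsilon/4$. Both claims follow. ∎

## C Proof of Theorem 3

We prove the bound with $C\epsilon$ in place of $\epsilon$, for $\epsilon$ below a small absolute constant. Rescaling $\epsilon$ then gives the theorem.

**Parameters.** For a small absolute constant $c$, set
$$
B=\frac{R^2}\epsilon,\quad \epsilon_1=\frac{\epsilon^2}B,\quad \sigma=c\Big(\frac\Delta{\log T}\Big)^{5/4},\quad \Lambda=\epsilon_1\sigma^2,\quad m=\big\lceil(\epsilon_1\Lambda\sigma)^{-2}\big\rceil .
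$$
Choose $T$ with $T\ge m^2/(\epsilon_1\sigma)^2$. The right side depends on $T$ only through powers of $\log T$, so $T=\operatorname{poly}(R/(\epsilon\Delta))$ is possible. Then set
$$
\tau=\Lambda m/T,\qquad \alpha=T^{-5},\qquad M=T^{15},\qquad \eta=2\tau/(M\alpha).
$$

**The teacher.** Starting from $g_0=0$, it computes
$$
c_t=\frac{\tilde y_t}{1+e^{\tilde y_tg_{t-1}(x_t)}},\qquad g_t=g_{t-1}+\frac BT\,c_t\,k(x_t,\cdot).
$$
Write $\phi_t=\phi(x_t)$, and let $e_t$ be its Gram–Schmidt vector. If $\phi_t$ lies in the span of $e_1,\dots,e_{t-1}$, choose $e_t$ orthogonal to them by a fixed rule.

Let $\sigma_t=\langle\phi_t,e_t\rangle$ and $\omega_t=\arcsin(\sigma_t/\|\phi_t\|)$. With fresh randomness, the teacher draws $\beta_t\in\{\pm1\}$ with mean
$$
\bar\beta_t=c_t\min\{1,\sigma/(2\omega_t)\},
$$
taking $\bar\beta_t=0$ if $\sigma_t=0$. It then gives the label (2).

**Step 1: The labels are fair coins.** Put $U=\sqrt M\,W$ and $\varsigma_i=a_i^0/\alpha$. Let $\mathcal G$ be generated by $V^0$, $a^0$, all true examples and the test example $(x,\tilde y)$.

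The $e_t$ are orthonormal and $\mathcal G$-measurable. So, given $\mathcal G$, the variables $\xi_{i,t}=\langle U_i^0,e_t\rangle$ are independent standard Gaussians, independent of all $(\beta_t,I_t)$. Since $y_t=\beta_t\operatorname{sign}\xi_{I_t,t}$, claim 1 follows.

**Step 2: The private predictor is good.** Let $\mathcal L(g)=\mathbb E\log(1+e^{-\tilde yg(x)})$. Since $k(x,x)=1$, this risk is convex and $\frac14$-smooth, and its stochastic gradients have norm at most $1$. Telescoping $\|g_t-g\|_k^2$ gives, for $\|g\|_k\le R$,
$$
\frac1T\sum_{t<T}\mathbb E\mathcal L(g_t)\le\mathcal L(g)+\frac{R^2}{2B}+\frac B{2T}.
$$
Smoothness gives $\mathbb E\mathcal L(g_t)\le\mathbb E\mathcal L(g_{t-1})+B^2/(8T^2)$. As $T\ge B^2/\epsilon$, it follows that
$$
\mathbb E\mathcal L(g_T)\le\mathcal L(g)+2\epsilon.\tag{8}
$$

**Step 3: Every feature vector has a new component.** As a function of $z=\langle x,x'\rangle$, the kernel satisfies $k(0)=1/\pi$, $k'(0)=1/2$ and $k''(z)=1/(\pi\sqrt{1-z^2})$. So its Taylor coefficients are nonnegative, and the coefficient of $z^l$ is at least a constant times $l^{-5/2}$ for even $l\ge2$.

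With probability at least $1-1/T$, all pairs of training inputs satisfy $|\langle x_r,x_t\rangle|\le1-\Delta$. Take the least even $l\ge\log(2T)/\Delta$. By diagonal dominance, $[\langle x_r,x_t\rangle^l]_{r,t}\succeq I/2$. The other entrywise powers are positive semidefinite. So the kernel matrix is at least $2\sigma^2I$ if $c$ is small.

Each $\langle\phi(x'),\phi(x'')\rangle$ has variance at most $6/M$. By Chebyshev's inequality, with probability at least $1-1/T$, it is within $T^{-2}$ of $k(x',x'')$ for all $x',x''\in\{x_1,\dots,x_T,x\}$.

We work on the intersection of these two events, which is $\mathcal G$-measurable. There all feature norms lie in $[1/2,2]$. The Gram matrix of the $\phi_t$ is at least $(2\sigma^2-1/T)I\succeq\sigma^2I$. Therefore
$$
\sigma_t\ge\sigma,\qquad\omega_t\ge\sigma/2,\qquad\bar\beta_t\omega_t=c_t\sigma/2.\tag{9}
$$

**Step 4: An idealized network decrypts the labels.** All expectations in this step are conditional on $\mathcal G$. Define $\hat U_i^t=U_i^0+\varsigma_iD_i^t$, where $D_i^0=0$ and
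$$
D_i^t=D_i^{t-1}+\tau\,y_t\,\mathbf 1\{\langle\hat U_i^{t-1},\phi_t\rangle>0\}\,\phi_t .
$$
Let $\hat F=\frac1m\sum_i\varsigma_i\operatorname{ReLU}\langle\hat U_i^T,\phi(x)\rangle$.

Write $\langle U_i^0,\phi_t\rangle=\sigma_t\xi_{i,t}+P_{i,t}$, where $P_{i,t}$ is a linear combination of $\xi_{i,1},\dots,\xi_{i,t-1}$. For a standard Gaussian $\xi$ with distribution function $\Phi$,
$$
\mathbb E\big[\operatorname{sign}(\xi)\mathbf 1\{\xi>v\}\big]=\Phi(-|v|).
$$
Given the $\xi$'s, $\beta$'s and $I$'s before time $t$, only the case $I_t=i$ contributes to the mean increment of $D_i$. So $D_i^t=Y_i^t+N_i^t$, where $N_i$ is a martingale and
$$
Y_i^t=\frac\tau m\sum_{r\le t}\bar\beta_r\,\Phi\Big(-\frac{|P_{i,r}+\varsigma_i\langle D_i^{r-1},\phi_r\rangle|}{\sigma_r}\Big)\phi_r .
$$
We have $\|Y_i^t\|\le\Lambda$ and $\mathbb E\|N_i^t\|\le2\tau\sqrt T\le2\epsilon_1\Lambda\sigma$. In particular, $\mathbb E\|D_i^t\|\le3\Lambda$.

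Let $Y_i^\circ$ be $Y_i^T$ with every $D_i^{r-1}$ replaced by zero. Since $\Phi$ is Lipschitz, (9) gives $\mathbb E\|Y_i^T-Y_i^\circ\|\le C\Lambda^2/\sigma$.

Put $z_i=\langle U_i^0,\phi(x)\rangle$. Linearizing ReLU at $z_i$ over a shift of size at most $2\Lambda$ costs at most $2\Lambda\mathbf 1\{|z_i|\le2\Lambda\}$, which has mean $O(\Lambda^2)$. We now drop $N_i^T$, linearize, and replace $Y_i^T$ by $Y_i^\circ$. Since $\Lambda^2/\sigma=\epsilon_1\Lambda\sigma$, we obtain
$$
\mathbb E\Big|\hat F-\frac1m\sum_i\varsigma_i\operatorname{ReLU}(z_i)-\frac1m\sum_i\mathbf 1\{z_i>0\}\langle Y_i^\circ,\phi(x)\rangle\Big|\le C\epsilon_1\Lambda\sigma.\tag{10}
$$

The terms of the last sum are bounded by $2\Lambda$. They are i.i.d. given $\mathcal G$, because the $i$-th is a function of $U_i^0$ alone. To find their mean, note that $U_i^0\mapsto-U_i^0$ reverses the sign of $z_i$ and preserves $|P_{i,t}|$. Hence
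$$
\mathbb E\big[\mathbf 1\{z_i>0\}\,\Phi(-|P_{i,t}|/\sigma_t)\big]=\tfrac12\Pr\big(\sigma_t\xi_{i,t}<-|P_{i,t}|\big)=\frac{\omega_t}{2\pi}.
$$
The last equality holds because $P_{i,t}$ has variance $\|\phi_t\|^2-\sigma_t^2$, so the event is a wedge of angle $2\omega_t$ in a standard Gaussian plane. By (9), the mean of each term is
$$
\frac{\Lambda\sigma}{4\pi}\cdot\frac1T\sum_tc_t\langle\phi_t,\phi(x)\rangle=\frac{\Lambda\sigma}{4\pi}\Big(\frac{g_T(x)}B+O(T^{-2})\Big).
$$

The average of these terms deviates from its mean by $O(m^{-1/2})$ in expectation. After averaging also over the signs $\varsigma_i$, which do not affect the event of Step 3, the first normalized sum in (10) has expected size $O(m^{-1/2})$ too. Since $m^{-1/2}\le\epsilon_1\Lambda\sigma$, the expectation over the event of Step 3 satisfies
$$
\mathbb E\Big|\frac{4\pi B}{\Lambda\sigma}\hat F-g_T(x)\Big|\le CB\epsilon_1=C\epsilon^2.\tag{11}
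$$

**Step 5: The real network follows the idealized one.** Except with probability $C\epsilon$, the following hold for all $i$ and $t$:

- $\|U_i^0\|\le2\sqrt M$;
- $|\langle U_i^0,\phi_t\rangle|\le T$ and $|z_i|\le T$;
- $|\langle\hat U_i^{t-1},\phi_t\rangle|\ge T^{-3/2}$.

The first two are Gaussian tail bounds. For the third, each variable is conditionally Gaussian with standard deviation at least $\sigma$. So the total failure probability is at most $mT\cdot T^{-3/2}/\sigma\le\epsilon_1$.

Put $\bar a=a/\alpha$ and $\bar V=V/\sqrt M$. At step $t$, let $\tilde\phi=\operatorname{ReLU}(\bar Vx_t)$ be the current feature vector, let $\tilde z_i=\langle U_i,\tilde\phi\rangle$, and let $r=y_t/(1+e^{y_tf(x_t)})$. Then $|r|\le1$ and $|2r-y_t|\le|f(x_t)|$. One SGD step changes

- $U_i$ by $2\tau r\,\bar a_i\mathbf 1\{\tilde z_i>0\}\tilde\phi$;
- $\bar a_i$ by $2\tau r\operatorname{ReLU}(\tilde z_i)/(M\alpha^2)$;
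- $\bar V$ by at most $2\tau M^{-2}\sum_i|\bar a_i|\,\|U_i\|$ in Frobenius norm.

Assume inductively that at every step so far $|\bar a_i|\le2$, $\|U_i\|\le3\sqrt M$, $\|\tilde\phi\|\le3$ and $|\tilde z_i|\le6T$, and that $\tilde z_i$ has had the same sign as its idealized counterpart. This holds at the first step. Since $m\le T$ and $\tau\le1$, it gives $|f(x_t)|\le C\alpha T^2=CT^{-3}$ at those steps. Summing the updates gives
$$
|\bar a_i-\varsigma_i|\le CT^{-3},\qquad\|\bar V-\bar V^0\|_F\le CT^2M^{-3/2},\qquad\|U_i-\hat U_i\|\le CT^{-2}.
$$

At the next input, the real and idealized second-layer preactivations therefore differ by at most
$$
2\|U_i-\hat U_i\|+\|U_i\|\,\|\bar V-\bar V^0\|_F\le CT^{-2}<T^{-3/2}.
$$
The idealized ones have size at most $5T$, so the induction continues. The same estimates at the test input give
$$
\big|f^T(x)/(\alpha m)-\hat F\big|\le CT^{-2}\le C\epsilon_1\Lambda\sigma .
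$$

**Step 6: Conclusion.** Let $\lambda=4\pi B/(\alpha m\Lambda\sigma)>0$. By (11), Step 5 and Markov's inequality, $|\lambda f^T(x)-g_T(x)|\le\epsilon$ except with probability $C\epsilon$. Hence
$$
\Pr\big(\tilde yf^T(x)\le0\big)\le\Pr\big(\tilde yg_T(x)\le\epsilon\big)+C\epsilon .
$$
Now use $\mathbf 1\{v\le\epsilon\}\le\log_2(1+e^{-v})+\epsilon/\log2$ together with (8). ∎

## D Proof of Proposition 1

**(a)** For any labels, $w_1^T$ lies in the span of $w_1^0,x_1,\dots,x_T$. This is a uniformly random subspace of dimension at most $T+1$. So the projection of $u_1$ onto it has expected squared norm at most $(T+1)/d$. When teaching succeeds, this squared norm is at least $1-\epsilon^2\ge3/4$. Hence $(T+1)/d\ge3/8$.

**(b)** Let $Q$ be the joint law of $(W^0,S)$, and let $P$ be the product of its marginals. By covertness, $P$ describes honest training on fair coins. Let $E$ be the event that teaching succeeds.

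Under $P$, the law of $(w_1^T,\dots,w_m^T)$ is invariant under a common rotation. So we may replace the targets by a uniformly random orthonormal frame without changing $P(E)$. Given the earlier vectors of the frame, the $j$-th is uniform on a sphere of dimension $d-j\ge d/2$. A ball of radius $\epsilon$ meets that sphere inside a cap of chordal radius $2\epsilon$, which has measure at most $(2\epsilon)^{d-j}$. Thus $P(E)\le(2\epsilon)^{md/2}$. By data processing,
$$
I(W^0;S)=\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2\ge\frac{md}4\log\frac1{2\epsilon}-\log2 .
$$

For the upper bound quoted in Section 5, note that under Algorithm 1 each unit makes at most $2nK+1$ nonzero requests and has $\sum_t\pi_{j,t}\le2nK+1$. By (4),
$$
I(W^0;S)\le I(W^0;H_T)=\sum_j\mathbb E\log L_{j,T}(w_j^0)\le m(2nK+1)\big(2+\log(1/\kappa)\big).
$$

**(c)** Run the learner on the teacher's stream from a second, independent initialization $\widetilde W^0$. By covertness, this run has exactly the law of honest training on the cover law. The two runs see the same examples, so their final distance is at most $\|W^0-\widetilde W^0\|\prod_t(1-\lambda_t)$. Taking expectations proves the claim. ∎
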